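# Learning the Optimal Tikhonov Parameter: Dimension-Free Oracle Inequalities and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the choice of the Tikhonov parameter from a training set of noisy data, when the solutions lie in an unknown subspace of dimension $h$ and the noise is sub-gaussian with unknown covariance. De Vito, Fornasier and Naumova proved an oracle inequality for this problem. Its remainder grows with the ambient dimension, is proportional to the condition number, and does not vanish with the noise level. Under the same hypotheses, and with fewer samples, we obtain a remainder that is free of the ambient dimension and vanishes with the noise. It is minimax optimal, except for a factor $\sqrt h$ in one term of second order in the noise. We then give a penalized rule whose oracle inequality does not involve the condition number at all. For small noise and $n$ samples, its relative remainder is of order $(h/n)^{1/4}$ up to an iterated logarithm, and the exponent $1/4$ is optimal. This second rule uses an estimate of the noise level. We show how to compute one for nondegenerate noise, and that the rule cannot do without it in general.

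**Keywords:** Tikhonov regularization, parameter choice rule, oracle inequality, sub-gaussian vectors, minimax lower bounds.

## 1. Introduction

A linear inverse problem asks for a vector $X\in\mathbb R^d$, given a matrix $A\in\mathbb R^{m\times d}$ and a datum
$$Y=AX+\sigma W,$$
where $\sigma W$ is noise. If the smallest singular value $\sigma_d$ of $A$ is small, direct inversion is unstable. A standard remedy (Engl et al., 1996) is the Tikhonov solution
$$Z^\alpha=\arg\min_{z}\ \|Az-Y\|^2+\alpha\|z\|^2 .$$
Its error $\ell(\alpha)=\|Z^\alpha-X\|$ is smallest at a parameter $\alpha^*$ that depends on the unknown solution. A parameter choice rule tries to come close to $\ell(\alpha^*)$ using the data alone.

De Vito, Fornasier and Naumova (2016) proposed to learn such a rule from $n$ earlier noisy data, assuming that the solutions lie in an unknown subspace $\mathcal V$ of dimension $h$. They project $Y$ onto the leading $h$ principal components of the training set, apply the pseudo-inverse $A^\dagger$, and select the Tikhonov solution nearest to the resulting proxy. Let $\lambda$ be the smallest nonzero eigenvalue of $\mathbb E[AX\otimes AX]$. Their Theorem 8 states that, if $\sigma^2<\lambda/8$ and $n\gtrsim(m+\tau^2)/\lambda^2$, then with probability at least $1-6e^{-\tau^2}$
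$$\ell(\widehat\alpha)-\ell(\alpha^*)\lesssim\frac1{\sigma_d}\left[\frac1\lambda\Big(\frac{\sqrt m+\tau}{\sqrt n}+\sigma^2\Big)\big(\sqrt h+\sigma\sqrt m+\tau\big)+\sigma(\sqrt h+\tau)\right].\tag{1}$$
When an ill-posed problem is discretized more finely, $m$ grows and $\sigma_d$ tends to zero, so that (1) becomes void.

Related results fall into three groups.

- *The subspace model.* For isotropic noise, De Vito, Kereta and Naumova (2018) replace $m$ by $h+\sigma^2m$ in the estimate of the principal projection, and extend the method to the elastic net. Inserted in the proof of (1), their estimate still leaves the factor $1/\sigma_d$, a dependence on $m$, and a term that persists as $\sigma\to0$. Behrens et al. (2026) bound the worst-case Tikhonov error on an unknown subspace for a given $\alpha$.
- *Learning from clean signals.* Alberti et al. (2021) and Chirinos-Rodríguez et al. (2023) learn one regularizer, or one parameter, for the whole distribution. They observe solutions $X_i$ and control the expected error.
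- *Risk estimation from one datum in Gaussian white noise.* Kneip (1994) and Bellec and Yang (2019) prove oracle inequalities for the prediction error. For the reconstruction error, unbiased risk estimation deteriorates with the ill-posedness (Lucka et al., 2018), and Cavalier and Golubev (2006) and Golubev (2010) stabilize it with penalties. These methods rely on the covariance structure of the noise.

We keep the model behind (1): the training data are unlabeled, the noise covariance is unknown, and the benchmark is the realized error $\ell(\alpha^*)$. To describe the results, take a Gaussian signal and a fixed confidence level. Let $\sigma_{\mathcal V}$ be the smallest singular value of $A$ restricted to $\mathcal V$, and put
$$\varepsilon_0=\sqrt{h/n}+\sigma\sqrt{h/\lambda}.$$
Our first rule does not use the noise level and satisfies (Theorem 5)
$$\ell(\widehat\alpha)-\ell(\alpha^*)\lesssim\frac{\sigma\sqrt h}{\sigma_{\mathcal V}}+\frac{\sigma\varepsilon_0}{\sigma_d}.\tag{2}$$
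Our second rule removes $\sigma_d$. If $\varepsilon_0$ is small, it satisfies (Theorem 7 and Corollary 8)
$$\ell(\widetilde\alpha)\le\inf_{\alpha>0}\left[(1+C\sqrt{\varepsilon_0})\,\ell(\alpha)^2+C\sqrt{\varepsilon_0}\,\frac{\sigma^2}{\alpha}\log\log\Big(16+\frac n\alpha\Big)\right]^{1/2}+C\frac{\sigma\sqrt h}{\sigma_{\mathcal V}}.\tag{3}$$
Note that $\sigma^2/(4\alpha)$ is the usual bound on the noise variance of a single coordinate of $Z^\alpha$. For both results it suffices that $n$ exceed a multiple of the number of singular values above $\sigma_{\mathcal V}/10$. Thus (3) and its hypotheses are unaffected by adding any number of small singular values. Theorems 10 and 11 give lower bounds for (2) and (3).

The idea of fitting the Tikhonov path to a learned proxy belongs to De Vito et al. (2016). We build the proxy as a combination of training data, a device familiar from principal component regression (Agarwal et al., 2020; Bing et al., 2020) and from regularization by projection (Aspri et al., 2020). The gain comes from never estimating the error of the proxy in norm. Only its components along chords of the Tikhonov path matter, and these admit a dimension-free bound. For (3) we also truncate the proxy at a spectral level proportional to the candidate $\alpha$, and we add a penalty in the spirit of Cavalier and Golubev (2006).

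Section 2 fixes the setting and defines the rules. Section 3 proves the oracle inequalities. Section 4 contains the lower bounds and the case $A=I$, and Section 5 lists what remains open. Two appendices collect the auxiliary facts.

## 2. Setting

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $s_h(M)$ for the $h$-th largest singular value of a matrix $M$. For a random vector $\zeta$ we set $\Sigma_\zeta=\mathbb E[\zeta\otimes\zeta]$ and
$$\|\zeta\|_{\psi_2}=\sup_{\|v\|=1}\ \sup_{q\ge1}\ q^{-1/2}\,\mathbb E[|\langle\zeta,v\rangle|^q]^{1/q}.$$
In particular $\|\Sigma_\zeta\|\le2\|\zeta\|_{\psi_2}^2$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

**Assumption 1.** In the model $Y=AX+\sigma W$:

a) $A$ is injective and $\|A\|=1$;

b) $\|X\|_{\psi_2}\le1$, and $\mathcal V=\operatorname{ran}\Sigma_X$ has dimension $h\geq1$;

c) $W$ is centered and independent of $X$, with $\|W\|_{\psi_2}\le1/\sqrt2$, and $\sigma>0$.

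This is the assumption of De Vito et al. (2016), with the sub-gaussian norms bounded rather than fixed. As in that paper, a non-injective $A$ is handled by replacing $X$ with its projection onto $(\ker A)^\perp$, and the rules use $h$. The coordinates of $W$ need not be independent.

Let $Av_i=\sigma_iu_i$ be the singular system of $A$, with $1=\sigma_1\ge\dots\ge\sigma_d>0$, and set $\sigma_{d+1}=0$. Then
$$Z^\alpha=\sum_{i=1}^d\frac{\sigma_i}{\sigma_i^2+\alpha}\langle Y,u_i\rangle v_i,\qquad\alpha\in[0,\infty],$$
with $Z^\infty=0$. We let $\alpha^*$ be a minimizer of $\ell$ on $[0,\infty]$. The training set consists of $2n$ independent copies $Y_i=AX_i+\sigma W_i$ of $Y$, with the pairs $(X_i,W_i)$ independent of $(X,W)$.

### 2.1 Distribution dependent quantities

Besides the smallest nonzero eigenvalue $\lambda$ of $A\Sigma_XA^T$, we use
$$\sigma_{\mathcal V}=\min_{x\in\mathcal V,\ \|x\|=1}\|Ax\|,\qquad K=\|(\Sigma_X^\dagger)^{1/2}X\|_{\psi_2}.$$
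The nonzero eigenvalues of $\Sigma_X$ lie in $[\lambda,2]$, so that
$$\sigma_{\mathcal V}\ge\max\{\sigma_d,\sqrt{\lambda/2}\},\qquad 2^{-1/2}\le K\le\lambda^{-1/2}.\tag{4}$$
For a centered Gaussian or a deterministic signal, $K\le1$.

Fix $\tau\ge1$. Our bounds are expressed through the random variables
$$\rho=\|(\Sigma_X^\dagger)^{1/2}X\|,\qquad r=\rho+\sqrt h+\tau,$$
$$\varepsilon=r\Big(\frac\tau{\sqrt n}+\frac\sigma{\sqrt\lambda}\Big),\qquad a=\frac{\sigma(\sqrt h+\tau+\varepsilon)}{\sigma_{\mathcal V}}.\tag{5}$$
With high probability $r\lesssim K(\sqrt h+\tau)$; see Lemma 1.

### 2.2 Empirical quantities

Let $\mathbf Y=A\mathbf X+\sigma\mathbf W$ be the matrix with columns $Y_1,\dots,Y_n$, and let $\mathbf Y'=A\mathbf X'+\sigma\mathbf W'$ contain the other $n$ data. Fix an integer $k$ with $h\le k\le d$, and let $Q$ be the projection onto $\operatorname{span}\{u_1,\dots,u_k\}$. Let the columns of $U\in\mathbb R^{m\times h}$ be the leading $h$ left singular vectors of $Q\mathbf Y'$. We define
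$$F=U^T\mathbf Y,\qquad\widehat\beta=F^\dagger U^TY,\qquad\widehat X=A^\dagger\mathbf Y\widehat\beta .$$
The first rule is
$$\widehat\alpha\in\arg\min_{\alpha\in[0,\infty]}\|Z^\alpha-\widehat X\|.\tag{6}$$

For the second rule we split the spectrum into blocks. Put $\mu_1=1$ and $I_j=\{i:\mu_j/2<\sigma_i^2\le\mu_j\}$, and let $\mu_{j+1}$ be the largest $\sigma_i^2$ not exceeding $\mu_j/2$. This partitions $\{1,\dots,d\}$ into $I_1,\dots,I_J$. We set $\mu_0=\infty$ and $\mu_{J+1}=0$. Let $P_j$ be the projection onto $\operatorname{span}\{v_i:i\in I_1\cup\dots\cup I_j\}$, with $P_0=0$, and define
$$g_j^2=1+\log\min\{j,J+1-j\},\qquad\kappa(\gamma)^2=\sum_{j=1}^J\frac{g_j^2\,\mu_j}{(\mu_j+\gamma)^2}.$$
Lemma 14 in Appendix A shows that
$$\kappa(0)\lesssim\frac1{\sigma_d},\qquad\kappa(\gamma)^2\lesssim\frac{\log\log(16+1/\gamma)}{\gamma}.\tag{7}$$

Given $\delta,\eta\in(0,1]$ and $\theta>0$, call a pair $(j,\alpha)$ *admissible* if $0\le j\le J$ and $\mu_{j+1}\le\delta\alpha\le\mu_j$. Every $\alpha\in[0,\infty]$ belongs to an admissible pair. The second rule takes an admissible pair $(\widetilde\jmath,\widetilde\alpha)$ minimizing
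$$\|Z^\alpha\|^2-2\langle P_jZ^\alpha,\widehat X\rangle+\frac{C_0}\eta\,\theta^2\kappa(\delta\alpha)^2,\tag{8}$$
where $C_0$ is a large absolute constant. Minimizers in (6) and (8) exist by compactness.

## 3. Concentration inequalities

Throughout this section Assumption 1 holds and, for a large absolute constant $C_*$,
$$\sigma^2<\frac\lambda8,\qquad\sigma_{k+1}\le\frac{\sigma_{\mathcal V}}{10},\qquad n\ge C_*\Big(K^4(h+\tau^2)+\frac{\sigma^2k}\lambda\Big).\tag{9}$$

Two choices of $k$ require no knowledge of the distribution.

- For $k=d$ the middle condition is automatic. By (4), the hypotheses of (1) then imply (9), up to the value of the absolute constant.
- For $k=\min\{d,\lfloor n/C_*\rfloor\}$ the last two conditions hold as soon as $n\gtrsim K^4(h+\tau^2)+\#\{i:\sigma_i>\sigma_{\mathcal V}/10\}$.

We first collect the probabilistic estimates. For $y\in\mathbb R^m$, $1\le j\le J$ and integers $q\ge0$, let
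$$w_{j,q}(y)=\sum_{i\in I_j}(1-\sigma_i^2/\mu_j)^q\langle y,u_i\rangle u_i ,$$
with $0^0=1$. We also put $\beta_0=\mathbf X^\dagger X$.

**Lemma 1.** *There is an event $\Omega$ of probability at least $1-e^{-\tau^2}$ on which the following hold.*

a) *$0.98\,\Sigma_X\preceq\frac1n\mathbf X\mathbf X^T\preceq1.02\,\Sigma_X$, and likewise for $\mathbf X'$.*

b) *$\sigma\|Q\mathbf W'\|\le0.36\sqrt{n\lambda}$ and $\|U^T\mathbf W\|\le1.01\sqrt n$.*

c) *$r\lesssim K(\sqrt h+\tau)$, $\ \|U^TW\|\lesssim\sqrt h+\tau$, and $\|U^T\mathbf W\beta_0\|\lesssim(\sqrt h+\tau)\|\beta_0\|$.*

d) *For all $j,q$, with $w=w_{j,q}(Y)$, $w'=w_{j,q}(AX)$ and $t=\tau g_j\sqrt{q+1}$,*
$$|\langle w,\mathbf W\beta_0\rangle|\lesssim t\|\beta_0\|\|w\|,\qquad\|\mathbf W^Tw\|\lesssim(\sqrt n+t)\|w\|,\qquad|\langle w',W\rangle|\lesssim t\|w'\|.$$

**Proof.** We use the facts (B1)–(B4) of Appendix B. Item a) is (B3) applied to $(\Sigma_X^\dagger)^{1/2}X\in\mathcal V$.

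Since $U$ is independent of $\mathbf W$, (B4) gives
$$\|Q\mathbf W'\|\le\sqrt n+C\sqrt{k+\tau^2},\qquad\|U^T\mathbf W\|\le\sqrt n+C\sqrt{h+\tau^2}.$$
Item b) follows from (9), because $1/\sqrt8<0.354$.

The matrix $\mathbf W$ is independent of $(U,\beta_0,Y)$, and $W$ is independent of $(U,X)$. After conditioning, (B1) and (B2) give c). They also give d) for a single pair $(j,q)$, with failure probability at most $3e^{-t_{j,q}^2}$, where
$$t_{j,q}^2=\tau^2+2\log\min\{j,J+1-j\}+q\le2t^2 .$$
These probabilities sum to at most $Ce^{-\tau^2}$. Finally, we run the argument with a constant multiple of $\tau$. This brings the total failure probability below $e^{-\tau^2}$ and changes only absolute constants. ∎

We need very little from the principal components: their angle with $A\mathcal V$ only has to stay away from $\pi/2$. Write $F=F_0+E$, where $F_0=U^TA\mathbf X$ and $E=\sigma U^T\mathbf W$.

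**Proposition 2.** *On $\Omega$ we have $\|U^Ty\|\ge0.79\|y\|$ for all $y\in A\mathcal V$, and*
$$s_h(F_0)\asymp s_h(F)\asymp\sqrt{n\lambda}.$$

**Proof.** If $y=Ax$ with $x\in\mathcal V$, then $\|y-Qy\|\le\sigma_{k+1}\|x\|\le\|y\|/10$, and hence $\|Qy\|\ge0.99\|y\|$. By Lemma 1 a), both $A\mathbf X$ and $A\mathbf X'$ have range $A\mathcal V$, and their $h$-th singular values lie between $0.98\sqrt{n\lambda}$ and $1.01\sqrt{n\lambda}$. Weyl's inequality gives
$$s_h(Q\mathbf Y')\ge(0.99\cdot0.98-0.36)\sqrt{n\lambda}\ge0.61\sqrt{n\lambda}.$$

We can therefore write $U=Q\mathbf Y'G$ with $\|G\|=1/s_h(Q\mathbf Y')$. Let $\Pi$ be the projection onto the $h$-dimensional space $QA\mathcal V$. Then
$$\|(I-\Pi)U\|\le\sigma\|Q\mathbf W'\|\,\|G\|\le0.6 .$$
So all $h$ singular values of $\Pi U$ are at least $0.8$. For $y\in A\mathcal V$ it follows that
$$\|U^Ty\|=\|U^T\Pi Qy\|\ge0.8\cdot0.99\,\|y\|.$$
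Consequently $0.77\sqrt{n\lambda}\le s_h(F_0)\le1.01\sqrt{n\lambda}$. Since $\|E\|\le1.01\,\sigma\sqrt n\le0.36\sqrt{n\lambda}$, the claim on $F$ follows. ∎

Next we compare $\widehat\beta$ with $\beta_0$, which does not depend on the noise. The computation is the usual one for perturbed least squares problems (Wedin, 1973).

**Proposition 3.** *On $\Omega$,*
$$\|\beta_0\|\asymp\frac\rho{\sqrt n},\qquad\|\widehat\beta-\beta_0\|\lesssim\frac{\sigma r}{\sqrt{n\lambda}},\qquad\sqrt n\|\widehat\beta\|+\sqrt h+\tau\asymp r,\qquad\|\mathbf X\widehat\beta-X\|\lesssim a .$$

**Proof.** Since $\operatorname{ran}\mathbf X=\mathcal V$, we have $\mathbf X\beta_0=X$ and $\|\beta_0\|^2=\langle(\mathbf X\mathbf X^T)^\dagger X,X\rangle\asymp\rho^2/n$.

The matrix $F$ has full row rank, so $F\widehat\beta=U^TY=F_0\beta_0+\sigma U^TW$. This can be written in two ways:
$$F(\widehat\beta-\beta_0)=\sigma U^TW-E\beta_0,\qquad F_0(\widehat\beta-\beta_0)=\sigma U^TW-E\widehat\beta.\tag{10}$$

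Because $U^TA$ is injective on $\mathcal V$, we have $\ker F_0=\ker\mathbf X$. Hence $\beta_0=F_0^Tz$ for some $z$ with $\|z\|\le\|\beta_0\|/s_h(F_0)$. Since $(I-F^\dagger F)F^T=0$, the first identity in (10) gives
$$\widehat\beta-\beta_0=F^\dagger(\sigma U^TW-E\beta_0)+(I-F^\dagger F)E^Tz .$$
The norm of the right side is at most $C(\sigma\|U^TW\|+\|E\|\|\beta_0\|)/\sqrt{n\lambda}\lesssim\sigma r/\sqrt{n\lambda}$. This is the second claim, and it implies $\sqrt n\|\widehat\beta\|\lesssim r$.

Applying $F_0^\dagger$ to the second identity in (10), and using $F_0^\dagger F_0\beta_0=\beta_0$, we get
$$\|\beta_0\|\le\|\widehat\beta\|+\frac{\sigma\|U^TW\|+\|E\|\|\widehat\beta\|}{s_h(F_0)}\lesssim\|\widehat\beta\|+\frac{\sqrt h+\tau}{\sqrt n}.$$
This completes the third claim.

Finally, $\mathbf X\widehat\beta-X$ belongs to $\mathcal V$. Proposition 2 and (10) yield
$$0.79\,\sigma_{\mathcal V}\|\mathbf X\widehat\beta-X\|\le\sigma\|U^TW\|+\|E\beta_0\|+\|E\|\|\widehat\beta-\beta_0\|\lesssim\sigma(\sqrt h+\tau)(1+\|\beta_0\|)+\frac{\sigma^2r}{\sqrt\lambda}.$$
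By (9), $\|\beta_0\|\lesssim K(\sqrt h+\tau)/\sqrt n\lesssim1$, and the last claim follows. ∎

The following is the central estimate. Part a) controls the error of $\widehat X$ along all chords of the truncated Tikhonov paths. Part b) controls what the truncation discards.

**Proposition 4.** *The following hold on $\Omega$.*

a) *Let $\alpha,\alpha'\in[0,\infty]$, $0\le j'\le j\le J$ and $0\le\gamma\le\mu_j$. Then $D=P_jZ^\alpha-P_{j'}Z^{\alpha'}$ satisfies*
$$|\langle D,\widehat X-X\rangle|\lesssim\big(a+\sigma\varepsilon\kappa(\gamma)\big)\|D\|.$$

b) *Let $\delta\in(0,1]$, let $(j,\alpha)$ be admissible, and put $b=\|(I-P_j)X\|$. Then $\langle Z^\alpha,(I-P_j)X\rangle=T_1+T_2$, where*
$$0\le T_1\le\frac\delta{1+\delta}\,b^2,\qquad|T_2|\lesssim\sigma\tau\delta\,\kappa(\delta\alpha)\,b .$$

**Proof.** a) We have $\widehat X-X=(\mathbf X\widehat\beta-X)+\sigma A^\dagger\mathbf W\widehat\beta$. By Proposition 3, the first summand contributes at most $Ca\|D\|$.

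For the second summand, take $w=w_{l,q}(Y)$ and $t=\tau g_l\sqrt{q+1}$. Lemma 1 d) and Proposition 3 give
$$\begin{aligned}|\langle w,\mathbf W\widehat\beta\rangle|&\le|\langle w,\mathbf W\beta_0\rangle|+\|\mathbf W^Tw\|\|\widehat\beta-\beta_0\|\\&\lesssim r\Big(\frac t{\sqrt n}+\frac\sigma{\sqrt\lambda}\Big)\|w\|\le\varepsilon g_l\sqrt{q+1}\,\|w\|.\end{aligned}\tag{11}$$

The component of $D$ in a block $l\le j$ has the form
$$D_l=\sum_{i\in I_l}\varphi_l(\sigma_i^2)\,\sigma_i\langle Y,u_i\rangle v_i .$$
Here $\varphi_l(x)$ is one of the functions $0$, $\frac1{x+\alpha}$, $-\frac1{x+\alpha'}$ and $\frac{\alpha'-\alpha}{(x+\alpha)(x+\alpha')}$, with finite parameters. The vector
$$(A^\dagger)^TD_l=\sum_{i\in I_l}\varphi_l(\sigma_i^2)\langle Y,u_i\rangle u_i$$
has norm at most $\sqrt{2/\mu_l}\,\|D_l\|$. By (11) and Lemma 15 in Appendix A,
$$|\langle D_l,A^\dagger\mathbf W\widehat\beta\rangle|\lesssim\varepsilon g_l\,\mu_l^{-1/2}\|D_l\|.$$
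For $l\le j$ we have $\gamma\le\mu_l$, so $\mu_l^{-1/2}\le2\sqrt{\mu_l}/(\mu_l+\gamma)$. Summing over $l$ with the Cauchy–Schwarz inequality proves a).

b) The claim is trivial if $j=J$ or $\alpha=\infty$. Otherwise $0<\alpha<\infty$, and we take
$$T_1=\sum_{l>j}\sum_{i\in I_l}\frac{\sigma_i^2\langle X,v_i\rangle^2}{\sigma_i^2+\alpha},\qquad T_2=\sigma\sum_{l>j}\Big\langle\sum_{i\in I_l}\frac{\langle AX,u_i\rangle}{\sigma_i^2+\alpha}u_i,\ W\Big\rangle .$$
In these sums $\sigma_i^2\le\mu_l\le\delta\alpha$, which gives the bound on $T_1$.

Let $X^{(l)}$ be the component of $X$ in block $l$. By Lemma 1 d) and Lemma 15, the $l$-th scalar product in $T_2$ is at most $C\tau g_l\sqrt{\mu_l}\,\|X^{(l)}\|/\alpha$ in absolute value. Since $1/\alpha\le2\delta/(\mu_l+\delta\alpha)$, the Cauchy–Schwarz inequality gives the bound on $T_2$. ∎

We can now prove the first oracle inequality.

**Theorem 5.** *Under Assumption 1 and (9), with probability at least $1-e^{-\tau^2}$ the rule (6) satisfies*
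$$\|Z^{\widehat\alpha}-X\|-\|Z^{\alpha^*}-X\|\lesssim\sigma(\sqrt h+\tau)\left[\frac1{\sigma_{\mathcal V}}+\frac K{\sigma_d}\Big(\frac\tau{\sqrt n}+\frac\sigma{\sqrt\lambda}\Big)\right].\tag{12}$$

**Proof.** Let $D=Z^{\widehat\alpha}-Z^{\alpha^*}$. Expanding the inequality $\|Z^{\widehat\alpha}-\widehat X\|^2\le\|Z^{\alpha^*}-\widehat X\|^2$ around $X$ gives
$$\ell(\widehat\alpha)^2-\ell(\alpha^*)^2\le2\langle D,\widehat X-X\rangle .$$
On $\Omega$ we apply Proposition 4 a) with $j=j'=J$ and $\gamma=0$. Since $\|D\|\le\ell(\widehat\alpha)+\ell(\alpha^*)$, we obtain
$$\ell(\widehat\alpha)-\ell(\alpha^*)\lesssim a+\sigma\varepsilon\kappa(0).$$
It remains to use (7), $\sigma_{\mathcal V}\ge\sigma_d$ and $r\lesssim K(\sqrt h+\tau)$. ∎

**Remark 6.** By (4) and (9), the right side of (12) is at most
$$\frac C{\sigma_d}\Big(\sigma+\frac{\sigma^2}\lambda\Big)(\sqrt h+\tau).$$
Both of these terms occur in (1). So, up to an absolute constant, (12) is never larger than (1), and all terms of (1) containing $m$ have disappeared. In addition, the leading term $\sigma\sqrt h$ is now divided by $\sigma_{\mathcal V}$ instead of $\sigma_d$.

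For the penalized rule the smallest singular value plays no role.

**Theorem 7.** *Under Assumption 1 and (9), the following holds on $\Omega$, hence with probability at least $1-e^{-\tau^2}$. For all $\delta,\eta\in(0,1]$ and $\theta\ge\sigma\max\{\varepsilon,\tau\delta\}$, possibly depending on the data, the rule (8) satisfies*
$$\ell(\widetilde\alpha)\le\inf_{\alpha\in[0,\infty]}\left[\big(1+C(\eta+\delta)\big)\ell(\alpha)^2+\frac C\eta\,\theta^2\kappa(\delta\alpha)^2\right]^{1/2}+Ca .$$

**Proof.** Fix an admissible pair $(j,\alpha)$ and abbreviate
$$\ell=\ell(\alpha),\qquad p=\theta\kappa(\delta\alpha),\qquad b=\|(I-P_j)X\|,\qquad T=\langle Z^\alpha,(I-P_j)X\rangle .$$
A tilde marks the same quantities at $(\widetilde\jmath,\widetilde\alpha)$.

We first bound the discarded part of $X$ by the error. Proposition 4 b) gives
$$\ell b\ge\langle X-Z^\alpha,(I-P_j)X\rangle=b^2-T\ge\tfrac12b^2-Cpb .$$
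Hence $b\lesssim\ell+p$, and therefore
$$-Cp(\ell+p)\le T\le C\delta\ell^2+Cp(\ell+p),\qquad\|P_jZ^\alpha-X\|\le\ell+b\lesssim\ell+p.\tag{13}$$
The same bounds hold at $(\widetilde\jmath,\widetilde\alpha)$.

Let $D=P_{\widetilde\jmath}Z^{\widetilde\alpha}-P_jZ^\alpha$. By (13), $\|D\|\lesssim\ell+\widetilde\ell+p+\widetilde p$. We apply Proposition 4 a) to $\pm D$, with $\gamma=\delta\alpha$ if $j\ge\widetilde\jmath$ and $\gamma=\delta\widetilde\alpha$ otherwise. This gives
$$|\langle D,\widehat X-X\rangle|\lesssim(a+p+\widetilde p)(\ell+\widetilde\ell+p+\widetilde p).\tag{14}$$

For every pair we have the identity
$$\ell^2-\|X\|^2=\big(\|Z^\alpha\|^2-2\langle P_jZ^\alpha,\widehat X\rangle\big)+2\langle P_jZ^\alpha,\widehat X-X\rangle-2T .$$
Subtract it from its counterpart at $(\widetilde\jmath,\widetilde\alpha)$. By minimality in (8), together with (13) and (14),
$$\widetilde\ell^{\,2}-\ell^2\le\frac{C_0}\eta(p^2-\widetilde p^{\,2})+C\delta\ell^2+C(a+p+\widetilde p)(\ell+\widetilde\ell+p+\widetilde p).$$
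By Young's inequality the last term is at most
$$\frac\eta2(\ell^2+\widetilde\ell^{\,2})+\frac{C_1}\eta(p^2+\widetilde p^{\,2})+C_1a(\ell+\widetilde\ell+a),$$
where $C_1$ does not depend on $C_0$. We fix $C_0\ge C_1$, so that the terms in $\widetilde p$ can be dropped. Rearranging and dividing by $1-\eta/2$, we arrive at
$$\widetilde\ell^{\,2}\le L^2+2C_1a(L+\widetilde\ell+a),\qquad L^2=(1+2\eta+C\delta)\ell^2+\frac{4C_0}\eta p^2 .$$
Either $\widetilde\ell\le a$, or $\widetilde\ell^{\,2}-L^2\le4C_1a(L+\widetilde\ell)$. In both cases $\widetilde\ell\le L+Ca$. ∎

The parameters $\delta,\eta,\theta$ can be computed from a rough estimate $\bar\sigma$ of the noise level. With a large absolute constant $C_2$, set
$$\bar\varepsilon=C_2\big(\sqrt n\|\widehat\beta\|+\sqrt h+\tau\big)\Big(\frac\tau{\sqrt n}+\frac{\bar\sigma\sqrt n}{s_h(F)}\Big),$$
$$\theta=\bar\sigma\bar\varepsilon,\qquad\delta=\min\{1,\bar\varepsilon/\tau\},\qquad\eta=\min\{1,\sqrt{\bar\varepsilon}\}.\tag{15}$$

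**Corollary 8.** *Let $M\ge1$. On $\Omega$, whenever $\sigma\le\bar\sigma\le M\sigma$ and $\varepsilon\le1$, the rule (8) with the parameters (15) satisfies*
$$\ell(\widetilde\alpha)\le\inf_{\alpha>0}\left[(1+C_M\sqrt\varepsilon)\,\ell(\alpha)^2+C_M\sqrt\varepsilon\,\frac{\tau\sigma^2}\alpha\log\log\Big(16+\frac n\alpha\Big)\right]^{1/2}+C\frac{\sigma(\sqrt h+\tau)}{\sigma_{\mathcal V}}.\tag{16}$$
*Here $C_M$ depends only on $M$, and $\varepsilon\lesssim K(\sqrt h+\tau)(\tau/\sqrt n+\sigma/\sqrt\lambda)$.*

**Proof.** Propositions 2 and 3 give $\varepsilon\le\bar\varepsilon\lesssim M\varepsilon$, so Theorem 7 applies. Up to factors depending on $M$, the numbers $\theta$, $\delta$ and $\eta$ equal $\sigma\varepsilon$, $\varepsilon/\tau$ and $\sqrt\varepsilon$. Moreover $\delta\ge1/\sqrt n$. Now use the second bound in (7). ∎

A suitable $\bar\sigma$ is available if the noise is nondegenerate.

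**Lemma 9.** *Suppose that $m>h$, that $\Sigma_W\succeq\nu I$ with $\nu>0$ known, and that $n\ge C(K^4+\nu^{-2})(h+\tau^2)$. Let $\widehat S$ be the upper left $(h+1)\times(h+1)$ block of $\frac1n\mathbf Y\mathbf Y^T$, and put $\bar\sigma^2=2\lambda_{\min}(\widehat S)/\nu$. Then $\sigma^2\le\bar\sigma^2\le3\sigma^2/\nu$ with probability at least $1-e^{-\tau^2}$.*

**Proof.** We have $S=\mathbb E\widehat S=S_0+\sigma^2S_1$, where $S_0\succeq0$ has rank at most $h$ and $\nu I\preceq S_1\preceq I$. Hence $\nu\sigma^2\le\lambda_{\min}(S)\le\sigma^2$. For $v$ supported on the first $h+1$ coordinates,
$$\|\langle Y,v\rangle\|_{\psi_2}\le K\langle S_0v,v\rangle^{1/2}+\sigma\|v\|\le(K+\nu^{-1/2})\langle Sv,v\rangle^{1/2}.$$
Applying (B3) to these coordinates multiplied by $S^{-1/2}$ gives $S/2\preceq\widehat S\preceq3S/2$. ∎

For example, Gaussian white noise of unknown level can be normalized so that $\Sigma_W=I/2$. The rule (8) is then computed from the data without any knowledge of $\sigma$.

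## 4. Examples and lower bounds

The examples in this section are diagonal matrices. A *rule* is any measurable, possibly randomized, function of $(Y,Y_1,\dots,Y_{2n})$ with values in $[0,\infty]$. In Sections 4.1 and 4.2 the rule may also use $\sigma$ and the other parameters in the statements.

### 4.1 One small singular value

**Theorem 10.** *Let $n\ge h\ge1$, $0<\sigma_d\le1$, $0<\lambda_0\le1/4$ and $0<\sigma^2<\lambda_0/8$. Put $\omega=\max\{\sigma_d,2\sqrt{\lambda_0}\}$ and $A=\operatorname{diag}(1,\omega I_h,\sigma_d)$. For every rule $\check\alpha$ there are laws of $X$ and $W$ satisfying Assumption 1, with $K\le2$ and $\lambda\ge\lambda_0$, such that with probability at least $1/12$*
$$\ell(\check\alpha)-\ell(\alpha^*)\gtrsim\min\left\{1,\ \frac{\sigma\sqrt h}\omega+\frac\sigma{\sigma_d}\Big(\sqrt{\frac hn}+\frac\sigma{\sqrt{\lambda_0}}\Big)\right\}.\tag{17}$$

On this class $\sigma_{\mathcal V}\gtrsim\omega$, by (4). For $n\gtrsim h$, Theorem 5 with $\tau=2$ therefore bounds the excess error by the sum in (17), with an extra factor $\sqrt h$ in the last term. Its failure probability is $e^{-4}<1/12$. So, in the range where this sum is at most $1$, the rule (6) is minimax optimal if $h$ is bounded. It is minimax optimal for all $h$ if $\sigma^2\le\lambda_0/n$.

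**Proof.** Denote the three terms by
$$R_1=\frac{\sigma\sqrt h}\omega,\qquad R_2=\frac{\sigma\sqrt h}{\sigma_d\sqrt n},\qquad R_3=\frac{\sigma^2}{\sigma_d\sqrt{\lambda_0}} .$$
We index the coordinates by $0,1,\dots,h,*$. Throughout, $x\sim N(0,I_h)$.

*Step 1: the term $R_1$.* Let $X=(0,\chi x,0)$ and $W=(0,\chi'x',0)$. Here $x'\sim N(0,I_h)$, $\chi$ is uniform on $\{0,\sigma/(2\omega),1\}$, $\chi'$ is uniform on $\{0,1/2\}$, and all variables are independent. Then $K\le\sqrt3$ and $\lambda\ge\omega^2/3\ge\lambda_0$.

The events $\{\chi=0,\ \chi'=1/2\}$ and $\{\chi=\sigma/(2\omega),\ \chi'=0\}$ both have probability $1/6$. On each of them $Y$ is distributed as $(0,\sigma x/2,0)$. On the first $X=0=Z^\infty$, and on the second $X=Y/\omega=Z^0$, so $\ell(\alpha^*)=0$ on both. Any vector is at distance at least $\|Y\|/(2\omega)$ from one of $0$ and $Y/\omega$. Since $\mathbb P[\|x\|\ge c\sqrt h]\ge1/2$, the excess error is $\gtrsim R_1$ with probability at least $1/12$.

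Let $R=\min\{1,\max\{R_2,R_3\}\}$. It remains to treat the case $R>C_3R_1$, where $C_3\ge1$ is a large absolute constant. In this case $\omega=2\sqrt{\lambda_0}$, because $\omega=\sigma_d$ would imply $R_2,R_3\le R_1$.

*Step 2: a family with a small optimal error.* For $\vartheta$ in the ball $\mathcal B=\{\|\vartheta-e_1/2\|\le1/4\}\subset\mathbb R^h$, let
$$X=(0,\ x/2,\ \langle\vartheta,x\rangle),$$
and let $W$ be centered Gaussian with $I/8\preceq\Sigma_W\preceq I/2$. Assumption 1 holds, $K\le1$ and $\lambda\ge\lambda_0$.

The event $X_*W_*>0$ has probability $1/2$. Hence, with probability at least $1/4$, it occurs together with $W_*/X_*\le C$ and $\|x\|+\|W\|\le C\sqrt h$. On this event the parameter $\alpha=\sigma_d\sigma W_*/X_*$ gives $Z^\alpha_*=X_*$, and so
$$\ell(\alpha^*)\le\frac{\alpha\|x\|}{2\omega^2}+\frac{\sigma\|W\|}\omega\le CR_1.\tag{18}$$

Put $\Delta=c_0R$ with a small absolute constant $c_0$. In Steps 3 and 4 we construct a prior under which
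$$\mathbb P[\vartheta\notin\mathcal B]\le\tfrac1{20},\qquad\mathbb P\big[|Z^{\check\alpha}_*-X_*|\le c_1\Delta\big]\le\tfrac1{10}.\tag{19}$$
By (18) and (19), with probability at least $\frac{19}{20}\cdot\frac14-\frac1{10}>\frac18$ we have $\vartheta\in\mathcal B$ and an excess error of at least $c_1\Delta-CR_1$. This is $\gtrsim R$ if $C_3$ is large. Averaging over the prior then yields one problem satisfying (17).

*Step 3: the case $R_2\ge R_3$.* Take $\Sigma_W=I/4$ and $\vartheta\sim N(e_1/2,\Delta^2I_h/h)$. Markov's inequality gives $\mathbb P[\vartheta\notin\mathcal B]\le16c_0^2$.

Condition on the data, on $x$, and on the vectors $x^{(1)},\dots,x^{(2n)}$ that generate the training signals. Then $\vartheta$ is Gaussian with inverse covariance
$$H=\frac h{\Delta^2}I+\frac{4\sigma_d^2}{\sigma^2}\Big(x\otimes x+\sum_{i=1}^{2n}x^{(i)}\otimes x^{(i)}\Big).$$
With $\bar x=x/\|x\|$, the conditional variance of $X_*$ is $\langle H^{-1}x,x\rangle\ge\|x\|^2/\langle H\bar x,\bar x\rangle$. Since $\Delta\le R_2$ and $h\le n$,
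$$\mathbb E\langle H\bar x,\bar x\rangle\le\frac h{\Delta^2}\Big(1+\frac{4(h+2n)}n\Big)\le\frac{13h}{\Delta^2}.$$
The conditional variance is therefore $\gtrsim\Delta^2$ with probability at least $19/20$. The bound on the Gaussian density now gives (19) for small $c_1$.

*Step 4: the case $R_3>R_2$.* Take $\vartheta=be_1$, with $b$ uniform on $[1/2,1/2+\Delta]$. Let $\Sigma_W$ agree with $I/4$, except that
$$\mathbb E[W_1W_*]=-\frac{\sqrt{\lambda_0}\,\sigma_d(b-1/2)}{\sigma^2},\qquad\mathbb E[W_*^2]=\frac14-\frac{\sigma_d^2(b^2-1/4)}{\sigma^2}.$$
Since $\Delta\le c_0R_3$ and $\sigma_d\le2\sqrt{\lambda_0}$, these entries are changed by at most $c_0$ and $4c_0$, respectively. So $\Sigma_W$ is as required in Step 2. The covariance of the centered Gaussian vector $Y$ does not depend on $b$. Hence the law of the training set does not depend on $b$ either.

Now compare the law of $Y$ given $x$ with the same law for $b=1/2$. The means differ by at most $\sigma_d\Delta|x_1|\le c_0\sigma|x_1|$. The covariances differ by $O(c_0\sigma^2)$ in one $2\times2$ block. The Kullback–Leibler divergence between the two laws of $(x,Y)$ is thus $O(c_0^2)$. By Pinsker's inequality their total variation distance is at most $1/20$ for small $c_0$.

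At this cost we may assume that $b$ is independent of $x$ and of all the data. Then
$$\mathbb P\big[|Z_*^{\check\alpha}-bx_1|\le c_1\Delta\big]\le\mathbb P[|x_1|\le\sqrt{c_1}]+2\sqrt{c_1}\le\tfrac1{20}$$
for small $c_1$. This proves (19). ∎

### 4.2 A deterministic signal with two nearly optimal parameters

The next example shows that the factor $\sqrt\varepsilon$ in (16) is of the right order. Its error curve has two separated minima, and the data cannot tell which of them is lower.

**Theorem 11.** *There are absolute constants $c,n_0>0$ with the following property. For $n\ge n_0$ and $0<\sigma\le n^{-1/2}$ there is a matrix $A$ such that, for every rule $\check\alpha$, one can find a number $\alpha\asymp\sigma^2$ and a problem satisfying Assumption 1, with $h=K=1$ and $\lambda\ge1/4$, for which*
$$\ell(\alpha)\lesssim1\qquad\text{and}\qquad\ell(\check\alpha)^2\ge\ell(\alpha)^2+c\,n^{-1/4}$$
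*hold with probability at least $c$.*

For these problems take $\sigma=n^{-1/2}$ and a fixed large $\tau$. Condition (9) holds with $k=1$, and $\varepsilon\asymp n^{-1/2}$. When $\ell(\alpha)\lesssim1$, (16) gives
$$\ell(\widetilde\alpha)^2\le\ell(\alpha)^2+Cn^{-1/4}\log\log n .$$
The two bounds match up to the iterated logarithm. In particular, no rule satisfies (16) with $\sqrt\varepsilon$ replaced by a higher power of $\varepsilon$.

**Proof.** *Step 1: a function with two minimizers.* Let $M=100$ and, for $B\in[0,2]$ and $u\ge0$,
$$f(u)=\Big(\frac u{1+u}\Big)^2+\frac B{(1+u/M)^2}+\frac{u^2}{M^4}.$$
On $[1/2,2]$ we have $f\ge\frac19+B(1-4/M)>B=f(0)$.

For $B=0$, the minimum of $f$ on $[0,1/2]$ is smaller than its minimum on $[2,\infty)$. For $B=2$ it is larger, because it is at least $1.98$ while $f(1000)<1.1$. Both minima are continuous in $B$, so they coincide for some $B\in(0,2)$, which we fix. Since $f'(0)<0$, the function $f$ has global minimizers $u_-\in(0,1/2]$ and $u_+\in[2,\infty)$.

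*Step 2: the problem.* Let $N=\lceil\sqrt n\,\rceil$, $s=M^{-2}N^{-1/2}$ and $w=1/4$. Define
$$A=\operatorname{diag}\big(1,\ \sigma,\ \sigma/\sqrt M,\ \sigma sI_N\big),\qquad X=\big(\tfrac12,\ 0,\ w\sqrt B,\ \xi\big),\qquad W=(0,\ w\zeta,\ 0,\ wg).$$
Here $\zeta$ is a random sign and $g\sim N(0,I_N)$ is independent of it. The vector $\xi\in\mathbb R^N$ is the same in all $2n+1$ data. If $\|\xi\|\le1/2$, Assumption 1 holds with $h=K=1$ and $\lambda\ge1/4$. We use the prior $\xi\sim N(0,w^2I_N/N)$, under which $\mathbb P[\|\xi\|>1/2]\to0$ as $n\to\infty$.

Write $u=\sigma^2/\alpha$ and $\psi(u)=u/(1+s^2u)$. The last $N$ coordinates of $Z^\alpha$ equal $\psi(u)v$, where $v=s(s\xi+wg)$ is a function of $Y$. The squared error is
$$L(u)=\frac{\alpha^2}{4(1+\alpha)^2}+w^2\Big(\frac u{1+u}\Big)^2+\frac{w^2B}{(1+u/M)^2}+\|\psi(u)v-\xi\|^2.\tag{20}$$

*Step 3: the undetermined term.* Let $G=\langle v,\xi\rangle$. Given the data, $\xi$ is Gaussian with inverse covariance
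$$w^{-2}\big(N+(2n+1)s^2\big)I\preceq2Nw^{-2}I .$$
Hence $G$ is conditionally Gaussian, with variance at least $w^2\|v\|^2/(2N)$.

Moreover $\mathbb E[G^2]\lesssim1/N$, and $\|v\|^2$ is distributed as $w^2M^{-4}(1+s^2/N)\chi_N^2/N$. By Chebyshev's inequality there is an event $\mathcal G$, determined by the data and of probability at least $1/2$, on which
$$\big|\|v\|^2-w^2M^{-4}\big|\le CN^{-1/2},\qquad\big|\mathbb E[G\mid\text{data}]\big|\le CN^{-1/2}.$$
Let $T>0$ be fixed and $n$ large. On $\mathcal G$, each of the events $G\ge TN^{-1/2}$ and $G\le-TN^{-1/2}$ has conditional probability at least some $c(T)>0$.

*Step 4: conclusion.* Work on $\mathcal G\cap\{\|\xi\|\le1/2\}$, where $L(u_\pm)\lesssim1$. We have $\sqrt{L(u)}\ge\psi(u)\|v\|-1/2$, and $\psi$ is increasing. So there is an absolute constant $\bar u>u_+$ such that, for large $n$, $L(u)\ge L(u_+)+1$ for all $u>\bar u$. Uniformly in $u\le\bar u$, (20) gives
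$$L(u)\ge w^2f(u)+\|\xi\|^2-2\psi(u)G-CN^{-1/2}.$$
At $u=u_\pm$ the reverse inequality holds with $+CN^{-1/2}$, since there $\alpha^2\lesssim\sigma^4\lesssim N^{-1/2}$.

Let $\check u=\sigma^2/\check\alpha$. We distinguish three cases.

- If $\check u\le1$, then $\psi(u_+)-\psi(\check u)\ge1/4$. So $G\ge TN^{-1/2}$ implies $L(\check u)-L(u_+)\ge(T/2-2C)N^{-1/2}$.
- If $1<\check u\le\bar u$, then $\psi(\check u)-\psi(u_-)\ge1/4$. So $G\le-TN^{-1/2}$ implies the same bound for $L(\check u)-L(u_-)$.
- If $\check u>\bar u$, then $L(\check u)-L(u_+)\ge1$.

Take $T=4C+2$. For large $n$, with probability at least $c(T)/4$ we have $\|\xi\|\le1/2$, $L(u_\pm)\lesssim1$ and $L(\check u)\ge\min_\pm L(u_\pm)+N^{-1/2}$. By averaging we can fix $\xi$ and one of the two values $\alpha=\sigma^2/u_\pm$, losing at most a factor $2$ in probability. ∎

### 4.3 An unknown noise level in two dimensions

**Proposition 12.** *Let $\tau=2$ and let $n$ be large. No rule that does not depend on $\sigma$ satisfies (16), with probability at least $1-e^{-\tau^2}$, for all problems obeying Assumption 1, (9) and $\varepsilon\le1$.*

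**Proof.** Let $A=\operatorname{diag}(1,s)$ and $p=1/(30n)$, and consider two problems.

- $X=(\frac12,\frac12)$, $W=0$ and $\sigma=s^2$.
- $X=(\frac12,0)$, $\sigma=s/p$ and $W_1=0$, while $W_2$ equals $p/2$ with probability $1-p$ and $-(1-p)/2$ otherwise.

For small $s$ both satisfy the hypotheses. In both, all $2n+1$ data equal $(\frac12,\frac s2)$ with probability at least $0.9$. On this event the right side of (16) tends to zero as $s\to0$: take $\alpha=s^3$ in the first problem and $\alpha=s$ in the second. On the same input, the reconstruction would thus have to be close to each of the two signals with probability greater than $0.9$. This is impossible, since the signals are at distance $1/2$. ∎

This is a statistical analogue of the veto of Bakushinskii (1984). It explains why Lemma 9 needs a hypothesis beyond Assumption 1.

### 4.4 The case $A=I$

Here $k=d$ and $Z^\alpha=tY$, with $t=1/(1+\alpha)$. The parameters $t^*$ and $\widehat t$ corresponding to $\alpha^*$ and $\widehat\alpha$ are the projections onto $[0,1]$ of $\langle Y,X\rangle/\|Y\|^2$ and $\langle Y,\widehat X\rangle/\|Y\|^2$. Both are set to zero if $Y=0$.

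**Corollary 13.** *If $A=I$, and Assumption 1 and (9) hold, then with probability at least $1-e^{-\tau^2}$*
$$|\widehat t-t^*|\lesssim\frac{\sigma(\sqrt h+\tau)}{\|X\|}+\frac{\sigma^2}\lambda .$$

**Proof.** We have $J=1$ and $w_{1,0}(X)=X$. On $\Omega$, Lemma 1 d) gives $|\langle X,W\rangle|\le C\tau\|X\|$, hence $\|Y\|\ge\|X\|-C\sigma\tau$. If $\|X\|\le2C\sigma\tau$ the claim is trivial, so assume $\|Y\|\ge\|X\|/2>0$.

Proposition 4 a) with $D=Z^0-Z^\infty=Y$ yields
$$|\widehat t-t^*|\lesssim\frac{\sigma(\sqrt h+\tau+\varepsilon)}{\|X\|}.$$
Finally, $r\tau/\sqrt n\lesssim\sqrt h+\tau$ by (9), and $\rho\le\|X\|/\sqrt\lambda$. Therefore $\varepsilon\lesssim\sqrt h+\tau+\sigma\|X\|/\lambda$. ∎

Theorem 12 of De Vito et al. (2016) assumes in addition that $\mathbb P[\|X\|<z]\le2e^{-1/z^2}$ for all $z>0$ and that $\log(e/\sigma)>16\tau^2$. It bounds $|\widehat t-t^*|$, for their estimator, by a multiple of
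$$\frac1\lambda\Big(\frac{\sqrt d+\tau}{\sqrt n}+\sigma^2\Big)+\sigma\log(e/\sigma)(\sqrt h+\tau).$$
Under the first of these assumptions alone, Corollary 13 gives a multiple of $\sigma^2/\lambda+\sigma\tau(\sqrt h+\tau)$, with probability at least $1-3e^{-\tau^2}$.

## 5. Conclusions and open questions

Selecting a Tikhonov parameter requires much less than an accurate proxy of the solution. Accuracy along the regularization path is enough, and it can be learned from unlabeled data at a cost that does not depend on the ambient dimension. With a spectral truncation tied to the parameter, the cost does not depend on the condition number either.

Two gaps remain between our upper and lower bounds. The term $\sigma^2/(\sigma_d\sqrt\lambda)$, which reflects the unknown noise covariance, carries a factor $\sqrt h$ in Theorem 5 but not in Theorem 10. Theorem 11 is proved for $h=1$ and does not decide whether the iterated logarithm in (16) is necessary. We have also not optimized the absolute constants in (8) and (15), which would have to be calibrated in practice.

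## Appendix A. Estimates on spectral blocks

**Lemma 14.** *The bounds (7) hold.*

**Proof.** We have $\mu_{J+1-i}\ge2^{i-1}\sigma_d^2$ and $g_{J+1-i}^2\le1+\log i$. Hence
$$\kappa(0)^2\le\sigma_d^{-2}\sum_{i\ge1}2^{1-i}(1+\log i)\lesssim\sigma_d^{-2}.$$

For $\gamma>0$, let $j_0$ be the number of indices $j\ge1$ with $\mu_j\ge\gamma$. Then $j_0\le1+\log_2\max\{1,1/\gamma\}$. For $j\le j_0$ we bound $\mu_j/(\mu_j+\gamma)^2$ by $1/\mu_j\le2^{j-j_0}/\gamma$. For $j>j_0$ we bound it by $\mu_j/\gamma^2\le2^{j_0+1-j}/\gamma$. Since $g_j^2\le1+\log j$, summation gives $\kappa(\gamma)^2\lesssim(1+\log(1+j_0))/\gamma$. ∎

It is well known that ordered families of filters have small complexity (Kneip, 1994; Bellec and Yang, 2019). We need a version that is relative to the length of each chord, and a power series provides it.

**Lemma 15.** *Let $y,z\in\mathbb R^m$, $L\ge0$ and $1\le j\le J$. Suppose that*
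$$|\langle w_{j,q}(y),z\rangle|\le L\sqrt{q+1}\,\|w_{j,q}(y)\|\qquad\text{for all }q\ge0.$$
*Let $\varphi(x)$ be a real multiple of $(x+a_1)^{-1}$ or of $(x+a_1)^{-1}(x+a_2)^{-1}$, with $a_1,a_2\ge0$. Then $w=\sum_{i\in I_j}\varphi(\sigma_i^2)\langle y,u_i\rangle u_i$ satisfies $|\langle w,z\rangle|\lesssim L\|w\|$.*

**Proof.** For $i\in I_j$ put $x_i=1-\sigma_i^2/\mu_j\in[0,1/2)$. For $l=1,2$ we have
$$\sigma_i^2+a_l=(\mu_j+a_l)(1-\varrho_lx_i),\qquad\varrho_l=\frac{\mu_j}{\mu_j+a_l}\in(0,1].$$
Expanding the geometric series gives $\varphi(\sigma_i^2)=\varphi(\mu_j)\sum_{q\ge0}b_qx_i^q$. The coefficients do not depend on $i$, and they satisfy $b_0=1$ and $0\le b_q\le q+1$. Consequently
$$w=\varphi(\mu_j)\sum_{q\ge0}b_q\,w_{j,q}(y),\qquad\|w\|\ge|\varphi(\mu_j)|\,\|w_{j,0}(y)\|.$$
Since $\|w_{j,q}(y)\|\le2^{-q}\|w_{j,0}(y)\|$, we conclude that $|\langle w,z\rangle|\le L\|w\|\sum_{q\ge0}(q+1)^{3/2}2^{-q}$. ∎

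## Appendix B. Sub-gaussian vectors

We use the following standard facts. Let $\zeta$ be a sub-gaussian vector with values in a subspace of dimension $l$, let $\zeta_1,\dots,\zeta_n$ be independent copies of it, and let $t\ge1$.

**(B1)** With probability at least $1-e^{-t^2}$, $\|\zeta\|\lesssim\|\zeta\|_{\psi_2}(\sqrt l+t)$ (De Vito et al., 2016, Appendix B).

**(B2)** If $\zeta$ is centered, then $\|\sum_i\beta_i\zeta_i\|_{\psi_2}\lesssim\|\beta\|\,\|\zeta\|_{\psi_2}$ for every $\beta\in\mathbb R^n$ (Vershynin, 2012, Lemma 5.9). In particular, the vector $(\langle\zeta_i,w\rangle)_{i\le n}$ has sub-gaussian norm at most $C\|w\|\|\zeta\|_{\psi_2}$.

**(B3)** With probability at least $1-e^{-t^2}$,
$$\Big\|\frac1n\sum_{i=1}^n\zeta_i\otimes\zeta_i-\Sigma_\zeta\Big\|\lesssim\|\zeta\|_{\psi_2}^2\Big(\sqrt{\frac{l+t^2}n}+\frac{l+t^2}n\Big).$$
This is Theorem 5.39 and Remark 5.40 of Vershynin (2012), applied to $\zeta/\|\zeta\|_{\psi_2}$.

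**(B4)** If $\|\zeta\|_{\psi_2}\le1/\sqrt2$, then with probability at least $1-e^{-t^2}$ the matrix with columns $\zeta_1,\dots,\zeta_n$ has norm at most $\sqrt n+C\sqrt{l+t^2}$. This follows from (B3) and $\|\Sigma_\zeta\|\le1$.
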